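# The Price of Dynamic Screening: Optimal First-Order Rates for the Lasso under Arbitrary Safe Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening removes provably inactive atoms from a dictionary while a first-order algorithm is running. Bonnefoy, Emiya, Ralaivola and Gribonval proved that it preserves convergence for arbitrary safe tests, and asked whether it preserves the rate. We show that, in this generality, no algorithm keeps an accelerated rate. Suppose that the algorithm sees the dictionary through two matrix–vector products per iteration, that its iterates use only surviving atoms, and that the removals cut the run into phases of lengths $\tau_1,\dots,\tau_k$. In high dimension, the optimal worst-case error of the best iterate is then $\Theta(LR^2/\sum_j\tau_j^2)$, where $L$ bounds the squared norm of the dictionary and $R$ bounds the norm of the solution. Screening at each of $T$ iterations thus lowers the optimal rate from $1/T^2$ to $1/T$. The lower bound covers randomized algorithms. It uses sphere tests whose center is hidden from the algorithm, and some hidden information is necessary. If the algorithm's own products certify the tests, as they do for the five tests of that paper, the rate $1/T^2$ remains attainable when only products are counted.

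## I. Introduction

We study sparse regression problems of the form

$$\tilde x=\operatorname*{arg\,min}_x F(x),\qquad F(x)=\tfrac12\|Dx-y\|^2+\lambda\,\Omega(x).\tag{1}$$

The columns $d_1,\dots,d_K$ of the dictionary $D\in\mathbb R^{N\times K}$ are called atoms. The penalty $\Omega$ is the $\ell_1$ norm for the Lasso and a weighted sum of group norms for the Group-Lasso.

A first-order algorithm accesses the dictionary through products with $D$ and $D^\top$. If $\|D\|^2\le L$ and $\|\tilde x\|\le R$, then $T$ iterations give an error of $O(LR^2/T)$ with ISTA and $O(LR^2/T^2)$ with FISTA [2]. The second rate is optimal already for least squares [3].

#### Screening Tests

A screening test marks some indices $i$ for which $\tilde x_i=0$. The usual tests locate the dual optimum $\tilde\theta=(y-D\tilde x)/\lambda$ in a simple region [4], [5]. For the Lasso, a ball of center $c$ and radius $r$ that contains $\tilde\theta$ gives the *sphere test*

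$$|d_i^\top c|+r<1\ \Longrightarrow\ \tilde x_i=0.\tag{2}$$

Later work has produced much smaller regions, notably from the duality gap [6]–[8].

#### Dynamic Screening

Bonnefoy, Emiya, Ralaivola and Gribonval [1] run a test after every iteration and delete the marked atoms from both the dictionary and the iterate. Their Theorem 1 says that a convergent algorithm stays convergent, whatever the tests. Their discussion asks whether its rate is preserved as well.

Deleting inactive coordinates cannot increase the distance to the solution [9], but it can increase the objective. The analysis of [10] starts from a rate for the solver and bounds the time needed to identify the active set. Chambolle and Tovey [11] give upper bounds for FISTA on changing subsets, in the setting of adaptive discretization. The closest impossibility result that we know is that of Devolder, Glineur and Nesterov [12], who show that fast methods must accumulate the errors of an inexact oracle. In our setting all products are exact and the solution never changes.

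#### Illustration

A safe deletion can undo all the work done so far. Take $p^+,p^-\in\mathbb R^n$, and let the data-fitting term ask for

$$p^++p^-=\frac{\mathbf 1}{\sqrt n},\qquad u_0=\frac{p^+-p^-}{\sqrt q},\qquad u_l=O_lu_{l-1}\quad(1\le l\le q),$$

where the $O_l$ are random orthogonal matrices. About $q$ products suffice to solve these equations.

Now delete one atom at random from each pair $(p_i^+,p_i^-)$. This forces $u_0$ to become a new random vector, which must travel through the chain one link per product. Until it arrives, the error is at least of order $1/q^2$, provided that $n$ is large compared with the length of the run.

To make this a lower bound, the deletion must be both safe for a Lasso with a unique solution and unpredictable from exact products. We achieve both by storing the support of the solution in the determinants of further orthogonal matrices.

#### Contributions

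Section II-A defines the class of algorithms. Their iterates use only surviving atoms, as in [1]. Section II-B gives the lower bound (Theorem 1), for sphere tests with a hidden center. Section II-C gives an algorithm that matches it up to a constant for every removal schedule (Theorem 2). Section II-D derives the optimal rates when removals are few or may be postponed (Corollary 3). Section II-E shows that the lower bound cannot extend to tests certified by the algorithm's own products (Theorem 4). Section III discusses the scope of the results. The longer proofs are in the Appendix.

## II. Convergence Rates under Dynamic Screening

*Notation and definitions.* Norms without a subscript are Euclidean or spectral. As in [1], the observation and the atoms have unit norm and the solution is unique. For the Lasso, $\lambda_*=\|D^\top y\|_\infty$.

The set of atoms that survive iteration $t$ is $S_t$, with $S_0=\{1,\dots,K\}$. The tests are *safe* if every $S_t$ contains the support of $\tilde x$. If a run of $T$ iterations has removals at the end of iterations $t_1<\dots<t_{k-1}<T$, we put $t_0=0$ and $t_k=T$. *Phase* $j$ consists of iterations $t_{j-1}+1,\dots,t_j$ and has length $\tau_j=t_j-t_{j-1}$.

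### A. General first-order methods

**Definition 1 (Method).** A method knows $y,\lambda,\Omega,L$ and $R$. At iteration $t$ it also knows $S_0,\dots,S_{t-1}$. It requests two products in succession. Each is either $Dx$, for some $x$ supported on $S_{t-1}$, or the restriction of some $D^\top\theta$ to $S_{t-1}$. It then outputs an iterate $x_t$ supported on $S_{t-1}$. Requests and outputs are arbitrary measurable functions of its past observations and of random coins.

A method has *notice* $d$ if it learns $S_t$ at the end of iteration $\max(t-d,0)$. The scheme of [1] has $d=0$.

Memory and arithmetic are unrestricted, so a method may react to a removal in any way it likes. Allowing a larger fixed number of products per iteration changes only the constants below.

### B. A lower bound for all methods

**Theorem 1.** *Fix positive integers $\tau_1,\dots,\tau_k$ with sum $T$, a notice $d\in\{0,\dots,T\}$, a ratio $\rho\in(0,1)$, and positive weights $\pi_1,\dots,\pi_k$ with sum 1. There exist dimensions $N\le K=O(T^7)$, a unit vector $y$, and numbers $\lambda,R>0$ such that the following holds with $L=6$. For every method with notice $d$, there is a dictionary $D$ with unit-norm atoms such that:*

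1. *The Lasso has a unique solution, $\|D\|^2\le L$, $\|\tilde x\|\le R$ and $\lambda=\rho\lambda_*$.*
2. *The sphere tests (2), with center $\tilde\theta$ and suitable nonincreasing radii, produce phases of lengths $\tau_1,\dots,\tau_k$.*
3. *Under these tests, with probability at least $0.9$ over the method's coins,*

$$F(x_t)-F(\tilde x)\ \ge\ \frac{\pi_j\,LR^2}{5000\,(\tau_j+d)^2}\qquad\text{for every }j\text{ and every }t\text{ in phase }j.\tag{3}$$

*This remains true if the products may involve the whole dictionary.*

The method sees which atoms are removed but does not see the center of the spheres. Such tests are allowed by Definition 1 of [1]. They are also the Gap Safe tests [6] that an outside solver would obtain from $\tilde\theta$ and primal points of suitable accuracy. Since the Lasso is a Group-Lasso with singleton groups, the bound applies to that class too.

Taking $d=0$ and $\pi_j$ proportional to $\tau_j^2$ gives

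$$\min_{t\le T}F(x_t)-F(\tilde x)\ \ge\ \frac{LR^2}{5000\sum_j\tau_j^2}.\tag{4}$$

### C. A matching algorithm

We use the accelerated iteration of Auslender and Teboulle [13], in the form analyzed by Tseng [14]. Given points $x,z$, an integer $s\ge1$ and a set $S$, one *step* is

$$\begin{aligned}
\beta&=\tfrac{2}{s+1},\qquad u=(1-\beta)x+\beta z,\qquad \theta=Du-y,\\
z'&=\operatorname*{arg\,min}_{\operatorname{supp}w\subseteq S}\ \Big\{\theta^\top Dw+\lambda\Omega(w)+\tfrac Ls\|w-z\|^2\Big\},\\
x'&=(1-\beta)x+\beta z'.
\end{aligned}\tag{5}$$

The minimization is a soft-thresholding of coordinates or groups.

> **Algorithm 1.** Start with $x=z=0$ and $s=0$. For $t=1,2,\dots$:
>
> 1. Increase $s$ by one, apply (5) with $S=S_{t-1}$, and set $(x,z)\leftarrow(x',z')$.
> 2. Output $x_t=x$ and run the test to obtain $S_t$.
> 3. If $S_t\ne S_{t-1}$, set $z$ to zero outside $S_t$, then set $x\leftarrow z$ and $s\leftarrow0$.

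The restart is made from the auxiliary point $z$, so that all phases draw on the same budget $LR^2$.

**Theorem 2.** *For the Lasso or the Group-Lasso, and for any safe tests, Algorithm 1 satisfies*

$$\sum_{j=1}^k\tau_j^2\,\big(F(x_{t_j})-F(\tilde x)\big)\le2LR^2.\tag{6}$$

*In particular, its best iterate has error at most $2LR^2/\sum_j\tau_j^2$.*

*Proof.* We first recall the standard one-step estimate. Let $W_s=s(s+1)/4$, so that $W_s\beta=s/2$, $W_s(1-\beta)=W_{s-1}$ and $W_s\beta^2\le1$. Let $\ell\le F$ be the convex function obtained by linearizing the quadratic term of $F$ at $u$. Since $x'-u=\beta(z'-z)$,

$$W_sF(x')\le W_{s-1}F(x)+\tfrac s2\ell(z')+\tfrac L2\|z'-z\|^2.$$

The point $z'$ minimizes the sum of the last two terms, which is $L$-strongly convex, on a subspace containing $\tilde x$. Hence, for any $x$ and $z$,

$$W_s\big(F(x')-F(\tilde x)\big)+\tfrac L2\|z'-\tilde x\|^2\le W_{s-1}\big(F(x)-F(\tilde x)\big)+\tfrac L2\|z-\tilde x\|^2.\tag{7}$$

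As $W_0=0$, phase $j$ decreases $\frac L2\|z-\tilde x\|^2$ by at least $W_{\tau_j}(F(x_{t_j})-F(\tilde x))$. A safe removal does not increase this quantity. Summing over the phases gives (6). ∎

Thus (6) is tight phase by phase. By Theorem 1, up to a constant, the budget can be distributed among the phases in any proportions.

### D. Instances of the optimal rate

A method has a *grace period* $d$ if an atom marked at iteration $t$ may still appear in $x_{t+1},\dots,x_{t+d}$.

**Corollary 3.** *Consider $T$ iterations, arbitrary safe tests and unrestricted dimension. In each case below, a deterministic method achieves the upper bound on every problem. Every method suffers the lower bound on some Lasso, with probability at least $0.9$. Errors are in units of $LR^2$.*

| Setting | Lower bound | Upper bound |
|---|---|---|
| Best iterate, at most $k\le T$ phases | $\dfrac{k}{10^4\,T^2}$ | $\dfrac{2k}{T^2}$ |
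| Best iterate, any number of removals, grace period $0\le d<T$ | $\dfrac{1}{4\cdot10^4\,(d+1)T}$ | $\dfrac{4}{(d+1)T}$ |
| Last iterate, last phase of length $\tau$ | $\dfrac{1}{10^4\,\tau^2}$ | $\dfrac{2}{\tau^2}$ |

With $k=T$, the optimal rate is $1/T$. A schedule admits the rate $1/T^2$ exactly when one of its phases occupies a constant fraction of the run, because $\max_j\tau_j^2\le\sum_j\tau_j^2\le T\max_j\tau_j$. Screening every ten iterations does not meet this condition. Screening at iterations $1,2,4,8,\dots$ does.

### E. Tests certified by the method's own products

The tests of Theorem 1 know something that the method does not. This cannot be avoided.

A *completion* at time $t$ is a dictionary $D'\in\mathbb R^{N'\times K}$, with $N'\ge N$, that reproduces every product computed so far. Vectors of $\mathbb R^N$ are padded with zeros. We also require unit-norm atoms, $\|D'\|^2\le L$ and, for the Group-Lasso, $\|D'_g\|\le\|D_g\|$ for every group $g$. The group norms $\|D_g\|$ are taken as known, as in [1].

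**Definition 2 (Self-certified tests).** Tests are *self-certified* if, at every time, all discarded coordinates vanish in every solution of (1) for every completion.

The tests SAFE, DST3, DDome, GSAFE and DGST3 of [1] are self-certified once their initial products, at most three, are recorded. Indeed, they use only recorded products and the norms above, so their proofs apply to any completion. They establish a strict inequality in a dual constraint, and this forces a zero in every solution.

**Theorem 4.** *For the Lasso or the Group-Lasso, there is a deterministic method whose iterates $\hat x_t$ satisfy, under any self-certified tests and for all $t\ge1$,*

$$\operatorname{supp}\hat x_t\subseteq S_t,\qquad F(\hat x_t)-F(\tilde x)\le\frac{2LR^2}{t(t+1)}.$$

The point $\hat x_t$ minimizes the largest objective over all completions. Computing it requires no further product, but it is a large convex problem. Theorem 4 therefore limits what a lower bound on products can show, and we do not offer it as a practical solver.

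## III. Discussion

The convergence theorem of [1] holds for all safe tests. At that level of generality it can be improved to the rate $LR^2/T$ for the best iterate of a suitable algorithm, and no further. The loss cannot be repaired by restarts, memory or randomization.

The lower bound rests on three conditions, and each is needed. Removals must be frequent, by Theorem 2. The tests must use outside information, by Theorem 4. Finally, the iterates must vanish on discarded atoms: the auxiliary sequence in the proof of Theorem 4 keeps its old coefficients and converges at the rate $1/T^2$ under any safe tests.

Our results count products and concern the worst case. They do not contradict the savings in running time reported in [1]. The hard dictionaries are large and ill-conditioned, and the dual constraints of the critical atoms have very small slack. It would be interesting to determine the optimal rate under a lower bound on this slack, or with $\|\tilde x\|_1^2$ in place of $LR^2$.

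## Appendix

### Base concept

The hard problem has one block per phase, each similar to the illustration in Section I. The atoms that may be removed are called *anchors*. Each anchor is weakly coupled to a square linear system. If that system is invertible, it absorbs the coupling at no cost. If it is singular, it makes the anchor strictly inactive. The available products cannot tell the two cases apart.

Several ingredients are borrowed. Chains are the classical source of first-order lower bounds [3], [15]. Conditioning a rotation-invariant matrix on past queries is standard [16], [17]. Lemma 7 is a linear analogue of the sequentiality of hash chains [18]. The difficulty of detecting singularity from products is known from rank testing [19].

### Construction of the instance

Set

$$n=40000\,T^5+2T,\qquad m=2T+2,\qquad q_j=2(\tau_j+d)+1,$$

so that $3\le q_j\le5T$. A small deterministic number $\eta>0$ will be chosen last. Put $\sigma=\eta^{2k+2}$.

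**Random data.** The blocks are independent. We describe block $j$ and drop its index where possible.

The block has $2n$ anchors $p=(p^+,p^-)$. Draw $\xi$ uniformly in $\{\pm n^{-1/2}\}^n$. In pair $i$, *flag* the anchor $p_i^-$ if $\xi_i>0$, and flag $p_i^+$ otherwise. Draw independent Haar matrices $O_1,\dots,O_q\in\mathrm O(n)$.

For each of the $2n$ anchors $i$, independently draw $Q_i$ from the Haar measure on $\mathrm O(m)$, conditioned to have determinant $-1$ if the anchor is flagged and $+1$ otherwise. Define

$$C_i=\begin{pmatrix}I&I\\I&Q_i\end{pmatrix},\qquad \gamma_i=\operatorname{dist}(e,\operatorname{range}C_i)^2,$$

where $e$ is the first coordinate vector of $\mathbb R^{2m}$. We have $\|C_i\|\le2$ and $\ker C_i^\top=\{(f,-f):Q_if=f\}$.

If $i$ is not flagged, $C_i$ is almost surely invertible. Indeed, $\det(I-Q)$ is analytic on the connected group $\mathrm{SO}(m)$ and is nonzero at $-I$, which belongs to the group because $m$ is even. If $i$ is flagged, then $Q_i$ has the eigenvalue 1. Its fixed space has a rotation-invariant law, so $\gamma_i>0$ almost surely.

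We can therefore fix $\gamma>0$, independently of $\eta$, such that the following event has probability at least $0.99$:

$$\mathcal E:\qquad \gamma_i\ge\gamma\ \text{ for all flagged anchors},\qquad \|C_i^\dagger e\|\le1/\gamma\ \text{ for all anchors}.$$

Here $C_i^\dagger$ is the pseudo-inverse, and the conditions range over all blocks.

**Variables.** Besides its anchors, the block has vectors $u_1,\dots,u_q\in\mathbb R^n$ and a vector $w_i\in\mathbb R^{2m}$ for each anchor. Collect the $u_l$ and $w_i$ of all blocks in $v\in\mathbb R^M$, and write $v=v^+-v^-$. The Lasso variable $x$ consists of all anchors together with $v^+$ and $v^-$.

**Rows.** Put $u_0=(p^+-p^-)/\sqrt q$. Let $c_l=1$ for $l<q$ and $c_q=\sqrt2$, and let

$$\kappa^2=2+\tfrac1{2M}-\tfrac1q-\eta^{2j}\in[1,2].$$

The affine map $x\mapsto Ax-b$ has the following components for each block:

$$\begin{aligned}
&\text{(a)}\quad \kappa\big(p^++p^--\sqrt{\pi_j/n}\,\mathbf 1\big),\\
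&\text{(b)}\quad c_lu_l-O_lu_{l-1}\qquad(1\le l\le q),\\
&\text{(c)}\quad C_iw_i-\eta^j(p_i+1)e\qquad(i\text{ an anchor}).
\end{aligned}$$

It has one more component, shared by all blocks:

$$\text{(d)}\quad \mathbf 1^\top(v^++v^-)/\sqrt{2M}-1.$$

Every column of $A$ has squared norm $2+1/(2M)$. Within a block, the squared norms of the linear parts of (a), (b) and (c) are at most

$$4\|p\|^2,\qquad 4\sum_{l\ge1}\|u_l\|^2+\tfrac43\|p\|^2,\qquad 5\sum_i\|w_i\|^2+5\eta^2\|p\|^2 .$$

Adding (d) and using $\|v\|^2\le2\|v^+\|^2+2\|v^-\|^2$ gives $\|A\|^2\le11$.

Let $\omega$ equal $1/\kappa$ on the rows (a), $\sqrt{2M}$ on row (d), and zero elsewhere. Then $A^\top\omega=\mathbf 1$.

The vector $A^\top b$ is deterministic, because $C_i^\top e$ does not depend on $Q_i$. Its entries are $\kappa^2\sqrt{\pi_j/n}-\eta^{2j}$ on the anchors and $1/\sqrt{2M}+O(\eta)$ elsewhere. They are positive for small $\eta$.

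**The Lasso.** Define

$$\mu=\frac{\rho}{1-\rho}\|A^\top b\|_\infty,\qquad \nu^2=2+\frac1{2M}+\sigma^2\in[2,\,2.1],$$

$$D=\frac1\nu\begin{pmatrix}A\\ \sigma I\end{pmatrix},\qquad y=\frac1\nu\begin{pmatrix}b+\mu\omega\\0\end{pmatrix},\qquad \lambda=\frac{\mu}{\nu^2}.$$

The atoms have unit norm, $D$ is injective, and $\|D\|^2\le6$. Both $y$ and $\lambda$ are deterministic, and $\mu$ stays bounded away from zero as $\eta\to0$. Since $\nu^2D^\top y=A^\top b+\mu\mathbf 1$, we have $\lambda=\rho\lambda_*$.

With $\varphi(x)=\frac12\|Ax-b\|^2$, the function $\nu^2F$ equals, up to an additive constant,

$$\Psi(x)=\varphi(x)+\tfrac{\sigma^2}2\|x\|^2+\mu\big(\|x\|_1-\mathbf 1^\top x\big).\tag{8}$$

### The solution and the sphere tests

**Lemma 5.** *For all sufficiently small $\eta$, the following hold throughout $\mathcal E$.*

1. $\|\tilde x\|^2\le7$.
2. *For every $x$, $\ \nu^2(F(x)-F(\tilde x))\ge\varphi(x)-\frac12kn\eta^2-\frac72\sigma^2$.*
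3. *The sphere test with center $\tilde\theta$ and radius $r_j=\eta^{2j+1}/\mu$ marks exactly the flagged anchors of blocks $1,\dots,j$.*

*Proof.* We construct a reference point $x^\circ\ge0$. In block $j$, set the flagged anchors to zero and the others to $\sqrt{\pi_j/n}$. Choose the $u_l$ so that (b) vanishes, and put $w_i=\eta^j(p_i+1)C_i^\dagger e$.

Summed over all blocks, the anchors have squared norm 1 and the vectors $u_1,\dots,u_q$ have squared norm at most 1. For small $\eta$, the $w_i$ also have total squared norm at most 1. Thus $\|v\|^2\le2$ and $\|v\|_1\le\sqrt{2M}$.

Take for $v^\pm$ the positive and negative parts of $v$, and add the same nonnegative constant to all their entries so that (d) vanishes. The added vector has norm at most 1. Hence

$$\|x^\circ\|^2\le1+(\sqrt2+1)^2\le7.$$

The only nonzero residuals at $x^\circ$ are the components (c) of flagged anchors. Each equals $-\eta^j$ times the projection of $e$ onto $\ker C_i^\top$. It follows that $\varphi(x^\circ)\le kn\eta^2/2$. It also follows that $g^\circ=\nabla\varphi(x^\circ)$ equals $\eta^{2j}\gamma_i$ at a flagged anchor $i$ of block $j$, and is zero elsewhere.

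In particular $\langle g^\circ,x^\circ\rangle=0$, and $0\le g^\circ\le2\mu$ for small $\eta$. So $\langle g^\circ,x\rangle+\mu(\|x\|_1-\mathbf 1^\top x)\ge0$ for every $x$. Expanding $\varphi$ around $x^\circ$ in the inequality $\Psi(\tilde x)\le\Psi(x^\circ)$ now gives

$$\|A(\tilde x-x^\circ)\|^2+\sigma^2\|\tilde x\|^2\le\sigma^2\|x^\circ\|^2\le7\sigma^2.\tag{9}$$

This proves the first claim. The second follows from $\Psi\ge\varphi$ and $\Psi(\tilde x)\le\Psi(x^\circ)$.

For the third, let $g=A^\top(A\tilde x-b)+\sigma^2\tilde x$. Then $D^\top\tilde\theta=\mathbf 1-g/\mu$. By (9),

$$\|g-g^\circ\|\le(\sqrt{11}+1)\sqrt7\,\sigma\le12\sigma.$$

For small $\eta$ we have $g\le\mu$, so the test of radius $r_j$ marks $i$ exactly when $g_i>\eta^{2j+1}$. A flagged anchor of blocks $1,\dots,j$ has $g_i\ge\gamma\eta^{2j}-12\sigma$. Every other atom has $g_i\le13\eta^{2j+2}$. For small $\eta$, the threshold lies strictly between these two bounds. ∎

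### What the products reveal

A *forward* query to an orthogonal matrix $O$ returns $Oa$, and a *backward* query returns $O^\top a'$. The knowledge gained from $s$ queries can be recorded as two orthonormal families with $Oa_i=a_i'$ for $i\le s$. We may assume that each query is a unit vector orthogonal to the earlier vectors on its side, and that a redundant query is replaced by a new one. We call the returned vector *fresh*.

**Lemma 6.** *Let $O$ be Haar distributed on $\mathrm O(m)$, or on one of its two components. After $s\le m-2$ adaptive queries, $O$ is conditionally uniform among the matrices of that set that agree with the answers. The next fresh vector is uniform on the unit sphere orthogonal to the $s$ earlier vectors on its side. Independent matrices that are queried together remain conditionally independent.*

*Proof.* We use induction on $s$. The matrices that agree with the answers form a coset of the orthogonal, or special orthogonal, group of the unexplored space. That space has dimension at least 2, so either group acts transitively on its unit sphere. The next query is a function of the past, so its answer is uniform on the sphere. Conditioning on the answer gives the uniform law on a coset of its stabilizer. The answer involves only one matrix, so conditional independence is preserved. ∎

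In particular, the law of the answers does not depend on the determinant.

**Lemma 7.** *Let $O_1,\dots,O_q$ be Haar on $\mathrm O(n)$ and let $\xi$ be uniform in $\{\pm n^{-1/2}\}^n$, all independent. A procedure runs $h$ rounds, where $1\le h\le n-2$. In each round it simultaneously makes one query to each $O_l$, all forward or all backward. It receives $\xi$ after round $s_0$, where $0\le s_0\le h$ and $h-s_0<q$. It finally outputs $\hat u$ with $\|\hat u\|\le1$. Then*

$$\mathbb E\,\langle\hat u,\ O_q\cdots O_1\xi\rangle^2\le\frac{2q^2h^2}{n-h}.$$

*Proof.* Let $O_la_{l,s}=a'_{l,s}$ be the pair obtained in round $s$. Put

$$P_l=\sum_{s\le h}a'_{l,s}a_{l,s}^\top,\qquad \xi_l=O_l\cdots O_1\xi,\qquad \zeta_l=P_l\cdots P_1\xi,$$

with $\xi_0=\zeta_0=\xi$. Each $P_l$ has norm at most 1.

Condition on the final record $\mathcal F$, which includes $\xi$ and the procedure's coins. By Lemma 6, the matrices $O_l-P_l$ are independent uniform isometries between spaces of dimension $n-h$. They have mean zero. For an $\mathcal F$-measurable vector $a$ with $\|a\|\le1$, it follows that

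$$\mathbb E[\langle a,\xi_l\rangle^2\mid\mathcal F]\le\mathbb E[\langle P_l^\top a,\xi_{l-1}\rangle^2\mid\mathcal F]+\frac1{n-h}.$$

Iterating this inequality gives

$$\mathbb E\langle\hat u,\xi_q\rangle^2\le\mathbb E\|\zeta_q\|^2+\frac q{n-h}.\tag{10}$$

Call round $s$ *useful for link $l$* if it is forward and $s\ge s_0+l$. Let $\Pi_l$ project onto the span of the $a'_{l,s}$ from such rounds, and let $\Pi_0$ project onto $\xi$. Since $h<s_0+q$, we have $\Pi_q=0$. With $\delta_l=\|(I-\Pi_{l+1})P_{l+1}\Pi_l\|$,

$$\|(I-\Pi_{l+1})\zeta_{l+1}\|\le\|(I-\Pi_l)\zeta_l\|+\delta_l,\qquad\text{so}\qquad\|\zeta_q\|\le\sum_{l=0}^{q-1}\delta_l.$$

For $l\ge1$, the Frobenius norm bounds $\delta_l^2$ by the sum of $\langle a_{l+1,s'},a'_{l,s}\rangle^2$ over the pairs in which $s$ is useful for link $l$ and $s'$ is not useful for link $l+1$. There are two cases.

- If $s'\le s$, then $a_{l+1,s'}$ is determined before the answers of the forward round $s$, and $a'_{l,s}$ is fresh in that round.
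- If $s'>s$, then $s'\ge s_0+l+1$, so round $s'$ must be backward. Then $a_{l+1,s'}$ is fresh, and $a'_{l,s}$ is already known.

The direction of a round is chosen before its answers. By Lemma 6, each pair therefore contributes at most $1/(n-h)$ in expectation.

For $l=0$, the terms are $\langle a_{1,s'},\xi\rangle^2$. If $s'\le s_0$, then $\xi$ is independent of $a_{1,s'}$ and the expectation is $1/n$. Otherwise round $s'$ is backward, and $a_{1,s'}$ is fresh.

Thus $\mathbb E\delta_l^2\le h^2/(n-h)$ for every $l$, and $\mathbb E\|\zeta_q\|^2\le q^2h^2/(n-h)$. Inequality (10) completes the proof. ∎

### Proof of Theorem 1

Run the method on the random instance, and remove the flagged anchors of block $j$ at time $t_{j-1}$. For block 1 this happens before the first iteration. We use this schedule whether or not $\mathcal E$ holds.

**The signs are hidden.** A product with the full matrix $D$ can be computed from one forward query to each $O_l$ and each $Q_i$, made simultaneously. A product with $D^\top$ needs one backward query to each. Every $Q_i$ is thus queried at most $2T=m-2$ times.

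By Lemma 6, the answers of the $Q_i$ can be simulated from independent coins, without knowing the flags. This does not change the joint law of the vectors $\xi$, the matrices $O_l$ and the iterates.

Fix an iteration $t$ in phase $j$. In the simulation, the vector $\xi$ of block $j$ is first used at the end of iteration $\max(t_{j-1}-d,0)$. At most $2(\tau_j+d)<q$ products follow before $x_t$ is output.

Let $\hat u$ be the component $u_q$ of block $j$ in $x_t$, normalized, or zero if that component vanishes. We apply Lemma 7 with $h=2t$, treating the other blocks as part of the procedure's coins. With $\xi_q=O_q\cdots O_1\xi$, it gives

$$\mathbb E\langle\hat u,\xi_q\rangle^2\le\frac{200\,T^4}{n-2T}=\frac1{200\,T}.$$

By Markov's inequality and a union bound, with probability at least $0.99$,

$$\langle\hat u,\xi_q\rangle^2\le\tfrac12\qquad\text{at all }T\text{ iterations}.\tag{11}$$

Since $\mathbb P(\mathcal E)\ge0.99$, there is a fixed instance in $\mathcal E$ on which (11) holds with probability at least $0.9$ over the method's coins. We select this instance.

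**The error is large.** Let $e_0$ be the residual (a) of block $j$ at $x_t$, and let $e_1,\dots,e_q$ be its residuals (b). The flagged anchors vanish in $x_t$, so $p_i^+-p_i^-=\operatorname{sign}(\xi_i)(p_i^++p_i^-)$ for every pair. Hence

$$\big\|u_0-\sqrt{\pi_j/q}\;\xi\big\|=\frac{\|e_0\|}{\kappa\sqrt q}\le\|e_0\|.$$

Following the chain, we obtain

$$\big\|\sqrt2\,u_q-\sqrt{\pi_j/q}\;\xi_q\big\|\le\sum_{l=0}^q\|e_l\|\le\sqrt{2(q+1)\,\varphi(x_t)}.$$

Under (11), the square of the left side is at least $\pi_j/(2q)$. Therefore

$$\varphi(x_t)\ge\frac{\pi_j}{4q(q+1)}\ge\frac{\pi_j}{48(\tau_j+d)^2}.$$

For small $\eta$, Lemma 5 and $\nu^2\le2.1$ give

$$F(x_t)-F(\tilde x)\ge\frac{\pi_j}{105(\tau_j+d)^2}.$$

With $L=6$ and $R^2=7$, this implies (3). None of the conditions on $\eta$ depends on the method or on the instance selected in $\mathcal E$.

**Normalization.** Three adjustments put the instance in the stated form.

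First, delete the $n$ flagged anchors of block 1 from the dictionary itself. They are strictly inactive, so $\tilde\theta$ and the other coordinates of $\tilde x$ do not change. Neither does $\lambda_*$, because both anchors of a pair have the same correlation with $y$. A method for this smaller dictionary can be simulated from the flags of block 1, which the argument above discloses at time 0.

Second, if there are $N_0$ rows, append a separate block $(I\ \ I)$ of size $N_0\times2N_0$, on which $y$ is zero. This ensures $N\le K$. The new atoms are orthogonal to $\tilde\theta$, vanish in the solution, and can only add to the error. The solution remains unique, $\|D\|^2\le6$ still holds, and $K=O(knT)=O(T^7)$.

Third, divide $y$, $\lambda$ and $R$ by the deterministic number $\|y\|$. This leaves $\tilde\theta$ and $\lambda/\lambda_*$ unchanged, and scales both sides of (3) equally.

Finally, use radius 1, which marks nothing, before iteration $t_1$. For $j\ge2$, switch to radius $r_j<1$ at the end of iteration $t_{j-1}$. By Lemma 5, these tests perform the removals analyzed above. If $k\ge2$, they also remove the appended atoms at time $t_1$, which reveals nothing. ∎

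### Proof of Corollary 3

*At most $k$ phases.* The upper bound follows from Theorem 2 and $\sum_j\tau_j^2\ge T^2/k$. For the lower bound, take $k$ phases of length at most $\lceil T/k\rceil\le2T/k$. Then $\sum_j\tau_j^2\le2T^2/k$, and (4) applies.

*Grace period $d$.* For the upper bound, apply the accumulated removals every $d+1$ iterations. This gives at most $k=\lceil T/(d+1)\rceil\le2T/(d+1)$ phases. For the lower bound, take $t_j=j(d+1)$ for $j<k$, and let the tests mark the atoms at time $t_j-d\ge1$. A grace period $d$ then amounts to notice $d$. Apply Theorem 1 with $\pi_j$ proportional to $(\tau_j+d)^2$, and note that $\sum_j(\tau_j+d)^2\le8(d+1)T$.

*Last iterate.* Keep only the last term of (6), and apply Theorem 1 with $d=0$ and $\pi_k\ge1/2$. ∎

### Proof of Theorem 4

**An auxiliary sequence.** Start from $x=z=0$. At iteration $t$, apply (5) with $s=t$ and $S=S_{t-1}$, without restarting or truncating. Call the results $\bar x_t$ and $z_t$.

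If $Dx$ and $Dz$ are stored, then $Du$ is known by linearity. A step therefore needs only the restriction of $D^\top\theta$ to $S_{t-1}$ and the product $Dz_t$. Both are allowed by Definition 1. By (7),

$$F(\bar x_t)-F(\tilde x)\le\frac{2LR^2}{t(t+1)}.\tag{12}$$

The point $\bar x_t$ lies in the span of $z_1,\dots,z_t$, but it may use discarded atoms.

**The set of completions.** To a completion $D'$, associate the matrix $B$ of its first $N$ rows and its Gram matrix $H=D'^\top D'$. The resulting pairs $(B,H)$ are exactly those that satisfy:

- $B^\top B\preceq H\preceq LI$ and $H_{ii}=1$, together with $H_{gg}\preceq\|D_g\|^2I$ for every group;
- $Bx=Dx$ and $x^\top Hx=\|Dx\|^2$ for every recorded product $Dx$;
- $B^\top\theta=D^\top\theta$ on the recorded coordinates of every transposed product.

Indeed, such a pair comes from the completion obtained by stacking $B$ on $(H-B^\top B)^{1/2}$. These conditions define a compact convex set $\mathcal K$, which is known to the method and contains $(D,D^\top D)$.

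The objective of a completion is

$$F_{B,H}(x)=\tfrac12x^\top Hx-y^\top Bx+\tfrac12\|y\|^2+\lambda\Omega(x).$$

It is convex in $x$ and affine in $(B,H)$. Let $U(x)=\max_{\mathcal K}F_{B,H}(x)$. The method outputs the minimizer $\hat x_t$ of $U$ with the smallest norm.

**The value of $\hat x_t$.** For a recorded product $Dx$, we have $x^\top(H-B^\top B)x=0$, and hence $(H-B^\top B)x=0$. So $U=F$ on the span of the recorded vectors, and

$$F(\hat x_t)\le U(\hat x_t)\le U(\bar x_t)=F(\bar x_t).$$

With (12), this gives the stated rate.

**The support of $\hat x_t$.** Comparison with $x=0$ shows that all minimizers of $U$, and of every $F_{B,H}$, lie in the compact convex set $\{x:\lambda\Omega(x)\le\frac12\|y\|^2\}$. The minimax theorem [20] states that minimum and maximum can be exchanged for a continuous convex–concave function on a product of compact convex sets. It provides $(\hat B,\hat H)\in\mathcal K$ such that

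$$\min_xF_{\hat B,\hat H}(x)=\min_xU(x)=U(\hat x_t)\ge F_{\hat B,\hat H}(\hat x_t).$$

Thus $\hat x_t$ is an exact solution of (1) for some completion. By Definition 2, it vanishes on every discarded atom. ∎
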